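# Best Action Selection: An Even Split Is Unimprovable Only for Reward-to-Cost Ratios

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A player explores candidate actions under a fixed budget and then recommends one. The budget may be counted in rounds or in a random cost, and the best action may be defined by a general smooth criterion of the outcome distribution. We determine when a non-adaptive mechanism for two actions is admissible, meaning that no mechanism has an error exponent that is never smaller and sometimes larger. This happens if and only if the budget is split evenly and the criterion ranks actions by the ratio of an expected reward to the expected consumption of that same budget. For a budget in rounds, the even split is thus admissible exactly for expected-utility criteria. For a budget in money, it is admissible exactly for reward-to-cost ratios. In every other case, two batches suffice to improve on it. The improvement can be large. For the ratio criterion with $K$ actions and a budget in rounds, we give a mechanism that never loses to uniform exploration and multiplies its exponent by almost $K$ on an open set of instances. The factor $K$ is best possible. Rewards and costs may be arbitrarily dependent throughout.

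**Keywords:** Best Action Selection, Admissibility, Expected Utility, Large Deviations

## 1. INTRODUCTION

An advertiser who compares two keywords usually gives each of them half of her test budget. This description leaves two things open. The budget may be counted in impressions or in money. The winner may be the keyword with more clicks, more profit, or more clicks per dollar.

A firm that compares two types of cloud instances faces the same choices. It may limit the number of trial jobs or the bill, and it may care about throughput, throughput per dollar, or a risk-adjusted score. Both players would like to know whether reacting to early observations can lower the chance of a wrong decision in some environments without raising it in any.

For binary outcomes, the mean criterion and a budget in rounds, Wang, Ariu and Proutiere [19] proved that it cannot. Xia et al. [20] studied another combination, in which the budget is in rounds but the criterion is the ratio of expected reward to expected cost. They proved exponential error bounds for three mechanisms, and left open dependent rewards and costs as well as other definitions of the best action. We show that the value of adaptivity is decided by whether the definition of the best action agrees with the unit of the budget.

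**Model Setup** There are $K\ge2$ actions. Selecting action $i$ produces an independent outcome from an unknown law $\nu_i$ on a compact connected metric space $Z$. The main example is a reward–cost pair $(X,Y)$ in a rectangle, with an arbitrary joint law. An outcome $z$ consumes $c(z)$ units of budget, where $c:Z\to[c_0,1]$ is known and continuous and $c_0>0$. The player has $n$ units and may start a round whenever at least one unit is left. Thus $c\equiv1$ is a budget in rounds, and $c(x,y)=y$ is a budget in money.

Let $\mathcal P$ be the compact space of laws on $Z$ with the weak topology. A *criterion* is a continuous function $\phi$ on an open set $\mathcal D\subseteq\mathcal P$ such that
$$\lim_{s\downarrow0}\frac{\phi((1-s)P+sQ)-\phi(P)}{s}=\mathbb E_Q\dot\phi_P\qquad(P\in\mathcal D,\ Q\in\mathcal P),$$
where $\dot\phi_P(z)$ is continuous in $(P,z)$. It is *regular* if $\mathcal D=\mathcal P$ and:

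- (R1) $\dot\phi_P$ is never identically zero, and it takes both signs unless $P$ is a global maximizer or minimizer of $\phi$;
- (R2) every law has a certainty equivalent, i.e., $\phi(P)=\phi(\delta_z)$ for some $z$.

Regular criteria include every $C^1$ function of expected reward and expected cost whose two partial derivatives never vanish. They also include nonconstant continuous expected utilities, and the rank-dependent utilities $\int_0^1g(P(x,1])\,dx$ on $[0,1]$ with $g\in C^1$ and $g'>0$.

An *instance* is a tuple $\nu\in\mathcal D^K$ for which $\phi(\nu_i)$ has a unique maximizer $i^*(\nu)$. It is *interior* if all its laws have full support. A mechanism $\mathcal M$ selects actions, possibly adaptively and at random, and recommends an action $J_n$. Its error probability and *exponent* are
$$\mathscr E_n(\mathcal M,\nu)=\mathbb P_\nu\{J_n\ne i^*(\nu)\},\qquad \Gamma(\mathcal M,\nu)=\liminf_{n\to\infty}-\tfrac1n\ln\mathscr E_n(\mathcal M,\nu).$$
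The exponent of any other sequence of events is defined in the same way. A mechanism is *admissible* if no mechanism has an exponent at least as large on every interior instance and larger on one.

**Proposed Mechanisms** The static mechanism $\mathcal M_w$ spends a fixed share $w_i>0$ of the budget on action $i$. Equal shares give the uniform mechanism $\mathcal M_{\rm U}$. Our improvements are switching mechanisms, which look at the data once and then either keep the shares $w$ or change to other shares $w'$.

**Theoretical Results** Call $\phi$ *matched* to the budget if
$$\phi(P)=h\Big(\frac{\mathbb E_P\,r}{\mathbb E_P\,c}\Big)\tag{1}$$
for some continuous $r:Z\to\mathbb R$ and some strictly increasing $h$. Our main result (Theorems 4 and 9) is the following classification.

> For two actions and a regular criterion, $\mathcal M_w$ is admissible if and only if $w=(\frac12,\frac12)$ and the criterion is matched to the budget.

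The harder direction is "only if". It derives the global form (1) from admissibility alone.

The setting of [20] is not matched, and we determine the largest loss this causes (Theorem 7). For every $K\ge2$, an explicit switching mechanism is never worse than $\mathcal M_{\rm U}$, and has almost $K$ times its exponent on an open set that contains Bernoulli instances. No consistent mechanism gains more than a factor $K$ on a Bernoulli instance.

## 2. RELATED WORK

*Fixed budget setting:* Elimination and confidence-bound mechanisms for this setting were analyzed in [1], and the exponents of static mechanisms were computed in [9]. Minimax exponents are studied in [13], nonparametric bounds in [3], and reductions from fixed confidence in [2]. In general, no mechanism matches the best static allocation on every instance [7, 10]. This makes admissibility, raised as an open problem by Qin [16], a basic question.

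*Admissibility:* For two Gaussian actions with known variances, the Neyman allocation is optimal [12]. For two Bernoulli actions, the even split is admissible [19]. For three or more Gaussian actions, it is dominated by a two-batch design [11]. These are the closest results to ours. Each concerns the mean of a one-parameter family under a budget in rounds, whereas we let the criterion and the budget vary and assume no parametric family. We borrow the use of two batches from [11]. From [19] we borrow the plan of first forcing a balanced allocation near ties. Lower bounds that change the environment during the run appear in [13].

*Costs and other criteria:* The ratio criterion is studied in [20, 17], random resource consumption with the mean criterion in [14], and regret under general criteria in [4]. In decision theory, $\dot\phi_P$ is Machina's local utility [15]. Criteria of the form (1) are Chew's weighted utilities [5], and $c\equiv1$ gives expected utility [18]. As far as we know, neither class has previously been characterized by a property of adaptive experiments.

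## 3. MECHANISMS

We first fix notation in which everything is measured per unit of budget. All functions on $Z$ denoted by $f,g,u,v$ are continuous, and $\|\cdot\|$ is the supremum norm. Define
$$P[f]=\frac{\mathbb E_P(cf)}{\mathbb E_Pc},\qquad d(P\|A)=\frac{\mathrm{KL}(P\|A)}{\mathbb E_Pc},\qquad u_P=\frac{\mathbb E_Pc}{c}\,\dot\phi_P .$$
Let $P\oplus_sQ$ be the law proportional to $(1-s)P/\mathbb E_Pc+sQ/\mathbb E_Qc$. Then
$$(P\oplus_sQ)[f]=(1-s)P[f]+sQ[f],\qquad \phi(P\oplus_sQ)=\phi(P)+sQ[u_P]+o(s),\tag{2}$$
and $P[u_P]=0$. The operation $\oplus_s$ is ordinary mixing of the laws $cP/\mathbb E_Pc$, and "convex" always refers to it. We call $P$ *movable* if $u_P$ is not $P$-almost surely zero.

Let $\Lambda_P(f)$ be the unique $\kappa$ with $\mathbb E_Pe^{c(f-\kappa)}=1$. The *tilt* of $P$ by $f$ is the law $P^f=e^{c(f-\Lambda_P(f))}P$. Note that $(P^f)^g=P^{f+g}$.

For a tuple $\mathbf P$, put $d_w(\mathbf P\|\nu)=\sum_iw_i\,d(P_i\|\nu_i)$. The tuples that mislead the player are
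$$E(\nu)=\{\mathbf P\in\mathcal D^K:\phi(P_j)>\phi(P_{i^*(\nu)})\text{ for some }j\ne i^*(\nu)\}.$$
Let $\bar E(\nu)$ be the same set with $\ge$ in place of $>$, and let $I_w(\nu)=\inf_{\mathbf P\in E(\nu)}d_w(\mathbf P\|\nu)$.

To *fund action $i$ up to $a$* means to select it as long as its total consumption is at most $a-1$. The empirical law of all its outcomes so far is $\hat P_i$. A fixed rule handles ties and empirical laws outside $\mathcal D$.

> **Algorithm 1: Static Mechanism** ($\mathcal M_w$)
> 1. Fund each action $i$ up to $w_in$.
> 2. Return $J_n=\arg\max_i\phi(\hat P_i)$.

A switching mechanism first buys the outcomes that two allocations have in common. A set $T$ of tuples decides which allocation it completes.

> **Algorithm 2: Switching Mechanism** ($\mathcal M_{\rm SW}(w,w',T)$)
> 1. Fund each action $i$ up to $\min\{w_i,w_i'\}\,n$.
> 2. If $(\hat P_1,\dots,\hat P_K)\in T$, *switch*: fund each action up to $w_i'n$. Otherwise fund each action up to $w_in$.
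> 3. Return $J_n=\arg\max_i\phi(\hat P_i)$.

Our explicit mechanism is for the setting of [20], with dependence allowed. Here $Z=[0,1]^2$, $c\equiv1$, $\lambda(P)=\mathbb E_PX$, $\mu(P)=\mathbb E_PY$, and $\phi=\lambda/\mu$ on $\mathcal D=\{\mu>0\}$. Empirical ratios use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. An instance is *Bernoulli* if all rewards and costs are independent Bernoulli variables with means in $(0,1)$.

The *low-volume mechanism* $\mathcal M_{\rm LV}$ has parameters $\eta,\theta>0$. It is Algorithm 2 with uniform $w$, with
$$w'=\tfrac1K(W,\eta,\dots,\eta),\qquad W=K-(K-1)\eta,$$
and with $T$ defined by
$$\begin{aligned}&\theta\le\lambda(P_1),\mu(P_1)\le2\theta,\qquad \mathbb E_{P_1}\{X(1-X)+Y(1-Y)+XY\}\le5\theta^2,\\&\tfrac12\le\lambda(P_2),\mu(P_2)\le\tfrac34,\qquad \lambda(P_j)\le\tfrac14,\ \ \mu(P_j)\ge\tfrac12\quad(j\ge3).\end{aligned}\tag{3}$$
It moves most of the budget to action 1 when that action has a competitive ratio but rarely produces a reward or a cost.

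## 4. MECHANISM ANALYSIS

We begin with three lemmas. The first two are per-budget versions of standard facts about relative entropy and large deviations [6, 8].

**LEMMA 1.** *For all $P,Q,f$,*
$$d(Q\|P^f)=d(Q\|P)+\Lambda_P(f)-Q[f].\tag{4}$$
*Moreover:*

*(a) $\Lambda_P(f)$ is jointly continuous, and $|\Lambda_P(f)-\Lambda_P(g)|\le\|f-g\|$. Also $P[f]\le\Lambda_P(f)\le P^f[f]$, strictly unless $f$ is $P$-almost surely constant.*

*(b) $d(Q\|P)=\sup_f\{Q[f]-\Lambda_P(f)\}$. Hence $d$ is convex in $Q$ and jointly lower semicontinuous.*

*(c) The unique minimizer of $Q\mapsto d(Q\|A)+Q[f]$ is the law $P$ with $A=P^f$.*

*(d) If $P[f]=0$ and $|f|\le\delta\le1$ on $\operatorname{supp}P$, then $\Lambda_P(f)=\frac12P[cf^2]+O(\delta^3)$, with an absolute constant.*

*(e) $\Lambda_P(f)\ge\inf_Gf-c_0^{-1}\ln(1/P(G))$ whenever $P(G)>0$.*

PROOF. Identity (4) follows by inserting the density of $P^f$. The map $\kappa\mapsto\mathbb E_Pe^{c(f-\kappa)}$ is strictly decreasing, monotone in $f$ and jointly continuous, which gives the first sentence of (a). The second is (4) with $Q=P$ and $Q=P^f$.

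In (b), "$\ge$" follows from (4). For "$\le$", the Donsker–Varadhan formula says that $\mathrm{KL}(Q\|P)$ is the supremum of $\mathbb E_Qg$ subject to $\mathbb E_Pe^g=1$; take $f=g/c$. Part (c) is (4) with $P=A^{-f}$.

For (d), $\kappa=\Lambda_P(f)$ lies in $[0,\delta]$ and satisfies $P[(e^{c(f-\kappa)}-1)/c]=0$. Expanding gives $\kappa=\frac12P[c(f-\kappa)^2]+O(\delta^3)$. So $\kappa=O(\delta^2)$, and the claim follows. For (e), if $\inf_Gf\ge\kappa$ then $1\ge P(G)e^{c_0(\inf_Gf-\kappa)}$. □

**LEMMA 2.** *(a) Suppose finitely many independent samples, from laws $\nu_i$, are funded up to $w_in+O(1)$ with $w_i>0$. For a closed set $F$ of tuples, the event that the empirical tuple is within distance $o(1)$ of $F$ has exponent at least $\min_Fd_w(\cdot\|\nu)$.*

*(b) $\Gamma(\mathcal M_w,\nu)\le I_w(\nu)$.*

*(c) If $\mathbf P\in\bar E(\nu)$, $P_1$ is movable, and $\phi(P_2)>\phi(P_j)$ for all $j\ge3$, then $d_w(\mathbf P\|\nu)\ge I_w(\nu)$.*

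PROOF. (a) The products of the factors $e^{c(f_i-\Lambda_{\nu_i}(f_i))}$ along sample $i$ form a mean-one martingale. Optional stopping and independence give
$$\mathbb E\exp\Big\{n\sum_iw_i\big(\hat P_i[f_i]-\Lambda_{\nu_i}(f_i)\big)\Big\}=O(1).$$
Let $a<\min_Fd_w$. By Lemma 1(b), each point of $F$ has an open neighborhood on which this sum exceeds $a$ for a suitable choice of $(f_i)$. Finitely many of these cover $F$, and Markov's inequality applies to each.

(b) Let $\mathbf P\in E(\nu)$ have finite divergence. When outcomes follow $\mathbf P$, the mechanism rejects $i^*(\nu)$ with probability tending to one. The log-likelihood ratio against $\nu$, divided by $n$, tends to $d_w(\mathbf P\|\nu)$. Change of measure gives the claim.

(c) We may assume that the divergence is finite and $\mathbf P\notin E(\nu)$. Then actions 1 and 2 tie for the lead, and one of them is $i^*(\nu)$. Put $u=u_{P_1}$. By (2) and Lemma 1(a), replacing $P_1$ by one of $P_1\oplus_sP_1^{\pm u}$ gives a tuple in $E(\nu)$ for all small $s>0$. The tilts have bounded densities with respect to $P_1$, so their divergences from $\nu_1$ are finite. Use convexity and let $s\to0$. □

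**LEMMA 3.** *For any switching mechanism and any instance $\nu$, the event of erring without switching has exponent at least $\Gamma(\mathcal M_w,\nu)$.*

*Suppose further that $T$ is a neighborhood of $\mathbf P$, where $P_1$ is movable and $\phi(P_1)=\phi(P_2)>\phi(P_j)$ for $j\ge3$. Then, as $\nu\to\mathbf P$, we have $I_w(\nu)\to0$, while the exponent of not switching stays bounded away from zero.*

PROOF. Run both mechanisms on the same sequences of outcomes. An error without a switch is then an error of $\mathcal M_w$.

The bound on not switching follows from Lemma 2(a), joint lower semicontinuity and compactness. Finally, put $u=u_{P_1}$ and fix a small $s$. The two values $\phi(P_1\oplus_sP_1^{\pm u})$ lie strictly on opposite sides of $\phi(P_2)$. So for $\nu$ near $\mathbf P$, replacing $\nu_1$ by one of $\nu_1\oplus_s\nu_1^{\pm u}$ gives a tuple in $E(\nu)$. Its divergence is at most $2s\|u\|$, and $s$ is arbitrarily small. □

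We now prove the necessity half of the classification.

**THEOREM 4.** *Let $K=2$ and let $\phi$ be regular. Unless $w=(\frac12,\frac12)$ and $\phi$ is matched to the budget, some switching mechanism satisfies $\Gamma(\mathcal M_{\rm SW},\nu)\ge\Gamma(\mathcal M_w,\nu)$ on every instance, with strict inequality on a nonempty open set of instances.*

The proof has four steps. Step ($\mathcal S1$) identifies the only obstacle to moving budget toward the noisier action. Steps ($\mathcal S2$) to ($\mathcal S4$) show that this obstacle can be present everywhere only in the matched case.

($\mathcal S1$) *Preparation:* This step does not use regularity. A *tie* is a pair $(P,Q)\in\mathcal D^2$ with $\phi(P)=\phi(Q)$ and $P$ movable. We say that $\mathcal M_w$ is *improvable at* the tie if some switching mechanism is at least as good on every instance and strictly better on all instances near the tie. Such instances exist because $P$ is movable.

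**LEMMA 5.** *Let $V\subseteq\mathcal D^2$ be a closed neighborhood of a tie. For all sufficiently small $\varepsilon>0$, the following holds with $w'=(w_1+\varepsilon,w_2-\varepsilon)$. Suppose that $d_{w'}(\mathbf P\|\nu)$ is infinite or exceeds $I_w(\nu)$ for every instance $\nu$ and every $\mathbf P\in V\cap\bar E(\nu)$. Then $\mathcal M_w$ is improvable at the tie.*

*Proof of Lemma 5:* After a switch, the second batch changes the empirical laws by $O(\varepsilon)$ in total variation. So there is a neighborhood $T$ of the tie such that, for small $\varepsilon$ and large $n$, a switch forces the final tuple into $V$. By Lemma 2(a), erring after a switch has exponent at least $\min_{V\cap\bar E(\nu)}d_{w'}(\cdot\|\nu)$. This minimum is infinite or exceeds $I_w(\nu)$. Lemmas 2(b) and 3 finish the proof. □

Write $u=u_P$ and $v=u_Q$. Call the tie *lopsided* if
$$\frac{P[cu^2]}{w_1^2}>\frac{Q[cv^2]}{w_2^2}\qquad\text{and}\qquad\Lambda_P\Big(\frac{tu}{w_1}\Big)>\Lambda_Q\Big(\frac{-tv}{w_2}\Big)\quad\text{for all }t\ne0.\tag{5}$$

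**LEMMA 6.** *If $\mathcal M_w$ is not improvable at a lopsided tie $(P,Q)$, then for some $\sigma\in\{+1,-1\}$,*
$$\frac{\max_{\operatorname{supp}P}(\sigma u)}{w_1}\le\frac{\max_Z(-\sigma v)}{w_2},\tag{6}$$
*and, for all $P',Q'\in\mathcal D$ supported in $\operatorname{supp}P$ and $\operatorname{supp}Q$ respectively,*
$$\sigma\phi(P')<\sigma\phi(Q')\ \Longrightarrow\ \sigma P'[u]\le\sigma Q'[v].\tag{7}$$

*Proof of Lemma 6:* Choose bump functions $\psi_k:\mathcal P^2\to[0,1]$ whose supports shrink to $(P,Q)$, with $\psi_k=1$ on a closed neighborhood $V_k$ of $(P,Q)$. Take each $\psi_k$ to be a smooth function of finitely many averages $P'[g]$ and $Q'[g]$. We may assume that its support lies in $\mathcal D^2$ and contains only pairs with a movable first law.

At any pair, the derivative of $\psi_k$ along the segment toward $(P',Q')$ has the form $P'[\partial_1\psi_k]+Q'[\partial_2\psi_k]$. The functions $\partial_i\psi_k$ have average zero under the respective laws of that pair, and norms at most a constant $L_k$.

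Take a small positive $\varepsilon_k\le1/(k(1+L_k))$. For an instance $\nu^k=(A_k,B_k)$, define
$$\Phi_k(P',Q')=\big(w_1+\varepsilon_k\psi_k(P',Q')\big)\,d(P'\|A_k)+\big(w_2-\varepsilon_k\psi_k(P',Q')\big)\,d(Q'\|B_k).$$
By Lemma 5, we can choose $\nu^k$ so that $\Phi_k$ is finite and at most $I_w(\nu^k)$ at some point of $V_k\cap\bar E(\nu^k)$. Pass to a subsequence with a fixed best action. We assume it is action 1 and prove the claims for $\sigma=+1$. The other case follows by replacing $\phi$ by $-\phi$, which preserves (5).

*A minimizer.* The function $\Phi_k$ attains its minimum on the compact set $\operatorname{supp}\psi_k\cap\bar E(\nu^k)$. At points of this set with $\psi_k=0$, it is at least $I_w(\nu^k)$ by Lemma 2(c). So there is a minimizer $(P_k,Q_k)$ with $\psi_k>0$ and $\Phi_k\le I_w(\nu^k)$. No point of $E(\nu^k)$ has a smaller value, since $\Phi_k=d_w(\cdot\|\nu^k)$ outside the support.

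Put $a_k=d(P_k\|A_k)$ and $b_k=d(Q_k\|B_k)$. By Lemma 2(c),
$$\varepsilon_k\psi_k\,(a_k-b_k)=\Phi_k-d_w\le0$$
at the minimizer. Thus $a_k\le b_k$. Also $b_k>0$, because $\nu^k\notin\bar E(\nu^k)$.

*The instance is a tilt of the minimizer.* Write $u_k=u_{P_k}$ and $v_k=u_{Q_k}$. Let $\alpha_k\to w_1$ and $\beta_k\to w_2$ be the two coefficients of $\Phi_k$ at the minimizer. Put $g_{k,i}=\varepsilon_k(a_k-b_k)\partial_i\psi_k$ there, so that $\|g_{k,i}\|\le b_k/k$. On pairs with finite divergences, consider
$$G=\alpha_kd(P'\|A_k)+\beta_kd(Q'\|B_k)+P'[g_{k,1}]+Q'[g_{k,2}],\qquad \ell=P'[u_k]-Q'[v_k].$$
If $\ell(P',Q')<0$, the segment from $(P_k,Q_k)$ toward $(P',Q')$ immediately enters $E(\nu^k)$, by (2). Along it, convexity of $d$ bounds the change of $\Phi_k$ from above by $s\,(G(P',Q')-G(P_k,Q_k))+o(s)$. Hence $G\ge G(P_k,Q_k)$ on $\{\ell<0\}$.

This set contains $(P_k^{-u_k},Q_k)$, the function $G$ is convex, and $\ell$ is affine with $\ell(P_k,Q_k)=0$. By the Lagrange multiplier theorem under Slater's condition, $(P_k,Q_k)$ minimizes $G+t_k\ell$ for some $t_k\ge0$. Lemma 1(c) gives
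$$A_k=P_k^{f_k},\quad f_k=\frac{t_ku_k+g_{k,1}}{\alpha_k};\qquad B_k=Q_k^{f_k'},\quad f_k'=\frac{-t_kv_k+g_{k,2}}{\beta_k}.\tag{8}$$
By (4), $a_k=\Lambda_{P_k}(f_k)$ and $b_k=\Lambda_{Q_k}(f_k')$. By Lemma 1(a), dropping $g_{k,i}$ changes these values by $o(b_k)$. For large $k$ it follows that $t_k>0$, that $b_k=O(t_k)$, and that
$$\Lambda_{P_k}(t_ku_k/\alpha_k)\le(1+o(1))\,\Lambda_{Q_k}(-t_kv_k/\beta_k).\tag{9}$$

*The tilt is unbounded.* If a subsequence of $t_k$ tends to $0$, then (9) and Lemma 1(d) contradict the first part of (5). If a subsequence has a positive finite limit, then (9) contradicts the second part. So $t_k\to\infty$.

Divide (9) by $t_k$. Bound its right side by Lemma 1(a). Bound its left side by Lemma 1(e), applied to the open set $\{u>\max_{\operatorname{supp}P}u-\delta\}$, whose $P_k$-probability stays bounded below. Letting $\delta\to0$ gives (6).

For (7), let $\phi(P')<\phi(Q')$. By weak approximation, we may assume that $P'$ and $Q'$ have continuous densities with respect to $P$ and $Q$. Apply the same densities to $P_k$ and $Q_k$ and normalize. This gives pairs $(P_k',Q_k')\to(P',Q')$, which lie in $E(\nu^k)$ for large $k$ and have bounded divergences from $(P_k,Q_k)$. By (4) and (8),
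$$d(P_k'\|A_k)=a_k-\frac{t_kP'[u]}{w_1}+o(t_k),\qquad d(Q_k'\|B_k)=b_k+\frac{t_kQ'[v]}{w_2}+o(t_k).$$
Therefore $0\le\Phi_k(P_k',Q_k')-\Phi_k(P_k,Q_k)=t_k(Q'[v]-P'[u])+o(t_k)$, which proves (7). □

From now on $\phi$ is regular, and we suppose that $\mathcal M_w$ is not improvable at any tie. Label the actions so that $w_1\le w_2$.

($\mathcal S2$) *One level set is flat:* Let $\mathcal F$ be the set of laws with full support. It is dense in $\mathcal P$ and convex, hence connected. By (R1), every $P\in\mathcal F$ is movable. By (R2), it is tied with some $\delta_z$. Since $u_{\delta_z}(z)=0$, the right sides of (5) vanish, so $(P,\delta_z)$ is lopsided.

Let $\mathcal F_\sigma$ be the set of $P\in\mathcal F$ for which some $z$ with $\phi(\delta_z)=\phi(P)$ satisfies
$$\frac{\max(\sigma u_P)}{w_1}\le\frac{\max(-\sigma u_{\delta_z})}{w_2},\tag{10}$$
and for which $\sigma\phi(P')<\sigma\phi(P)$ implies $\sigma P'[u_P]\le0$ for every $P'\in\mathcal P$. Lemma 6 gives $\mathcal F=\mathcal F_+\cup\mathcal F_-$. Both sets are closed in $\mathcal F$, by continuity and the compactness of $Z$.

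Neither set is all of $\mathcal F$. Suppose $\mathcal F_-=\mathcal F$, and let $P$ tend to a global maximizer $P^*$. Along a subsequence, $\delta_z$ also tends to a global maximizer. The function $u_R$ is nonpositive at every global maximizer $R$, so (10) forces $u_{P^*}\equiv0$. This contradicts (R1). A global minimizer excludes $\mathcal F_+=\mathcal F$ in the same way.

By connectedness, there is $P_0\in\mathcal F_+\cap\mathcal F_-$. Fix $u=u_{P_0}$, $\rho=\phi(P_0)$ and $H=\{R\in\mathcal P:R[u]=0\}$. The function $u$ takes both signs, so $\rho$ is not an extreme value of $\phi$. We have $R[u]\le0$ on $\{\phi<\rho\}$ and $R[u]\ge0$ on $\{\phi>\rho\}$. These two sets are open, so both inequalities are strict. By (R1), every law with $\phi=\rho$ is a limit of laws from each of the two sets. Thus
$$\operatorname{sign}(\phi(R)-\rho)=\operatorname{sign}R[u]\qquad\text{for all }R\in\mathcal P.\tag{11}$$

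For $R,R'\in H$, the criterion is constant on the segment between them, so $R'[u_R]=0$. Applying this to one-point and two-point laws $R'$ shows that $u_R=s(R)\,u$ for a scalar $s(R)$. The function $s$ is continuous on the compact set $H$. It is positive by (11) and (R1).

($\mathcal S3$) *The derivative is constant on this level:* Fix $P\in H\cap\mathcal F$ and any $z$ with $u(z)=0$. Such a $z$ exists because $Z$ is connected. Likewise, for small $\kappa>0$ there are points $z_\pm$ with $u(z_\pm)=\pm\kappa$. For $0<\eta<1$, put
$$Q=\delta_z\oplus_\eta(\delta_{z_+}\oplus_{1/2}\delta_{z_-})\in H.$$
By Lemma 1(a), (d) and (e), there is a constant $C$, independent of $\kappa$ and $\eta$, such that
$$\Lambda_P(tu_P/w_1)\ge C^{-1}\min\{|t|,t^2\},\qquad\Lambda_Q(-tu_Q/w_2)\le C\kappa\min\{|t|,t^2\}.$$
Also $Q[cu_Q^2]=O(\kappa^2)$. So $(P,Q)$ is lopsided for small $\kappa$, and (7) holds for some $\sigma$.

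The global extremizers of $\phi$ form a compact set disjoint from $H$, so $\delta_{z_\pm}$ are not among them when $\kappa$ is small. By (R1), each $\delta_{z_\pm}$ is a limit of laws $P'$ with $\sigma\phi(P')<\sigma\phi(\delta_{z_\pm})$. Taking $Q'=\delta_{z_\pm}$ in (7) gives $\pm\sigma\kappa\,s(P)\le\pm\sigma\kappa\,s(Q)$ for both signs. Hence $s(P)=s(Q)$, and letting $\eta\to0$ gives $s(P)=s(\delta_z)$.

Since $s(P_0)=1$, we conclude that $u_R=u$ for every $R\in H$ that has full support or is a point mass.

Put $M_+=\max u$ and $M_-=\max(-u)$. The two inequalities (10) for $P_0$ now read $M_+/w_1\le M_-/w_2$ and $M_-/w_1\le M_+/w_2$. Since $w_1\le w_2$, they force
$$w_1=w_2=\tfrac12,\qquad M_+=M_-=:M.$$

($\mathcal S4$) *From one level to all levels:* We construct a lopsided tie in which both laws have full support. Choose $z$ and $z^\pm$ with $u(z)=0$ and $u(z^\pm)=\pm M$, and put
$$P=P_0\oplus_{1/2}(\delta_{z^+}\oplus_{1/2}\delta_{z^-}),\qquad Q=(1-\eta)\delta_z+\eta P.$$
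Both laws lie in $H\cap\mathcal F$, so $u_P=u_Q=u$. The first part of (5) holds for small $\eta$, since $Q[cu^2]=O(\eta)$.

By Lemma 1(e), there is $C\ge0$ with $\Lambda_P(tu)\ge|t|M-C$ for all $t$. If $|t|\ge(C+2)/M$, then $\kappa=|t|M-C-1$ is at least 1, and
$$\mathbb E_Qe^{c(-tu-\kappa)}\le e^{-c_0}+\eta e^{C+1}<1$$
for small $\eta$. Hence $\Lambda_Q(-tu)<\kappa<\Lambda_P(tu)$.

On the remaining bounded range of $t$, Lemma 1(a) and (d) bound $\Lambda_P(tu)$ below by a positive multiple of $t^2$. On that range, since $\Lambda_Q(-tu)\ge0$ and $\mathbb E_P(cu)=0$,
$$e^{c_0\Lambda_Q(-tu)}\le\mathbb E_Qe^{-tcu}=1+O(\eta t^2).$$
So $(P,Q)$ is lopsided for small $\eta$.

For either sign $\sigma$, (7) now says that $P'[u]>Q'[u]$ implies $\phi(P')\ge\phi(Q')$, for *all* $P',Q'\in\mathcal P$. If $P'[u]=Q'[u]$, mix a little $\delta_{z^+}$ into one law and a little $\delta_{z^-}$ into the other. Continuity and symmetry then give $\phi(P')=\phi(Q')$.

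Thus $\phi(R)=h(R[u])$ with $h$ nondecreasing. If $h$ were constant on an interval, some $\dot\phi_R$ would vanish identically, contrary to (R1). So $h$ is strictly increasing, and (1) holds with $r=cu$. This proves Theorem 4. □

Theorem 4 does not say how large the improvement is. In the setting of [20], it can approach the largest possible factor. A mechanism is *consistent* if its error probability tends to zero on every Bernoulli instance.

**THEOREM 7.** *Consider the ratio criterion on $[0,1]^2$ with a budget in rounds. Let $K\ge2$ and $0<\eta\le\frac14$, and let $\theta$ be small enough in terms of $K$ and $\eta$. Then $\Gamma(\mathcal M_{\rm LV},\nu)\ge\Gamma(\mathcal M_{\rm U},\nu)$ on every instance, and*
$$\Gamma(\mathcal M_{\rm LV},\nu)\ge(1-2\eta)K\cdot\Gamma(\mathcal M_{\rm U},\nu)$$
*on an open set of instances that contains Bernoulli instances. No consistent mechanism has exponent above $K\,\Gamma(\mathcal M_{\rm U},\nu)$ on any Bernoulli instance.*

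The proof uses the following bound on the cost of reweighting a law.

**LEMMA 8.** *If $0<\zeta\le1$ and $\omega\le1+\zeta$ is a probability density with respect to $P$, then for every $A$,*
$$\mathrm{KL}(\omega P\|A)\le(1+\zeta)\mathrm{KL}(P\|A)+\tfrac2\zeta\operatorname{Var}_P(\omega).$$

*Proof of Lemma 8:* The function $\omega'=(1+\zeta-\omega)/\zeta$ is a density, and $P=(\omega P+\zeta\omega'P)/(1+\zeta)$. The standard compensation identity for mixtures gives
$$\mathrm{KL}(\omega P\|A)+\zeta\mathrm{KL}(\omega'P\|A)=(1+\zeta)\mathrm{KL}(P\|A)+\mathrm{KL}(\omega P\|P)+\zeta\mathrm{KL}(\omega'P\|P).$$
Since $\mathrm{KL}\le\chi^2$, the last two terms sum to at most $(1+1/\zeta)\operatorname{Var}_P(\omega)$. □

*Proof of Theorem 7:* Fix $\nu$ and put $I=KI_w(\nu)$, the infimum of $\sum_i\mathrm{KL}(P_i\|\nu_i)$ over $E(\nu)$. Let $P_1,\dots,P_K$ stand for the empirical laws of the first batch, and $R$ for that of the second batch after a switch. Up to rounding, the final law of action 1 is
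$$\bar P=\frac{P_1+(W-1)R}{W}.$$
Define
$$a=\mathrm{KL}(P_1\|\nu_1),\quad\bar a=\frac{a+(W-1)\mathrm{KL}(R\|\nu_1)}{W},\quad b=\sum_{j\ge2}\mathrm{KL}(P_j\|\nu_j),\quad S=W\bar a+\eta b.$$
Then $\mathrm{KL}(\bar P\|\nu_1)\le\bar a$. By Lemma 2(a), erring after a switch has exponent at least the minimum of $S/K$ over the closed set of tuples that satisfy (3) and $(\bar P,P_2,\dots,P_K)\in\bar E(\nu)$.

Put $\zeta=\eta/8$ and $L=576/\eta^2$. We claim that every such tuple with finite $S$ satisfies
$$S\ge\frac{W}{1+\zeta}\,I\quad\text{if }S\le L\theta,\qquad\qquad S\ge I\quad\text{if }S>L\theta.\tag{12}$$
Below, $C$ and $C'$ depend only on $K$ and $\eta$.

*Case (i): $S\le L\theta$.* Here $a,\bar a,b\le C\theta$. The Hellinger bound gives $|\sqrt{\mathbb E_Pf}-\sqrt{\mathbb E_Af}|\le\sqrt{\mathrm{KL}(P\|A)}$ for $0\le f\le1$. Hence, for small $\theta$,
$$|\phi(\nu_j)-\phi(P_j)|\le C\sqrt b\quad(j\ge2),\qquad\theta/K\le\lambda(\bar P),\mu(\bar P)\le C\theta.$$
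By (3), $\phi(P_2)\ge\frac23$ and $\phi(P_j)\le\frac12$ for $j\ge3$. So either $i^*(\nu)=1$ and $\phi(\bar P)\le\phi(P_2)$, or $i^*(\nu)=2$ and $\phi(\bar P)\ge\phi(P_2)$.

In the first situation, remove the measure $\kappa XP_1/W$ from $\bar P$ and normalize, where $0<\kappa<1$. By (3), this removes at least $\kappa\theta/(2K)$ of the expected reward and at most $5\kappa\theta^2$ of the expected cost. For small $\theta$, the ratio is therefore multiplied by at most $1-\kappa/(4KC)$. It falls strictly below $\phi(\nu_2)$ once $\kappa>C'\sqrt b$. In the second situation, use $Y$ in place of $X$, and the ratio rises strictly above $\phi(\nu_2)$.

The new law has density at most $1/(1-2\theta)\le1+\zeta$ with respect to $\bar P$, with variance at most $3\kappa^2\theta$. Together with $\nu_2,\dots,\nu_K$, it forms a tuple in $E(\nu)$. Apply Lemma 8 and let $\kappa\downarrow C'\sqrt b$. For small $\theta$,
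$$I\le(1+\zeta)\bar a+\frac{6C'^2\theta}{\zeta}\,b\le(1+\zeta)\bar a+\frac{\eta b}{K}\le\frac{1+\zeta}{W}\,S.$$

*Case (ii): $S>L\theta$ and $b\le(K-1)\bar a$.* The law $\bar P$ is movable. Otherwise $X=\rho Y$ holds $P_1$-almost surely with $\rho=\phi(P_1)\ge\frac12$. This would give $\mathbb E_{P_1}XY\ge(\theta-5\theta^2)/2$, contrary to (3). By Lemma 2(c),
$$I\le\bar a+b\le\bar a+(1-\eta)(K-1)\bar a+\eta b=S.$$

*Case (iii): $S>L\theta$ and $b>(K-1)\bar a$.* Now $a\le W\bar a<2b$, so $S<3b$ and $b>192\,\theta/\eta^2$. Reweight $P_1$ by a density $\omega$ proportional to $1-(1-\theta)X$ if $i^*(\nu)=1$, and to $1-(1-\theta)Y$ otherwise. By (3), the new ratio is at most $7\theta^2/(\theta-5\theta^2)\le8\theta$ in the first situation, and at least $1/(8\theta)$ in the second. We have $\omega\le1+\zeta$ and $\operatorname{Var}_{P_1}(\omega)\le3\theta$, so Lemma 8 gives
$$\mathrm{KL}(\omega P_1\|\nu_1)\le a+\frac{\eta b}4+\frac{48\theta}\eta\le a+\frac{\eta b}2.$$
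For $j\ge2$, put $P_j'=\frac\eta2P_j+(1-\frac\eta2)\nu_j$. These laws have total divergence at most $\eta b/2$, and they satisfy $\phi(P_2')\ge\eta/4$ and $\phi(P_j')\le4/\eta$. If $8\theta<\eta/4$, the tuple $(\omega P_1,P_2',\dots,P_K')$ lies in $E(\nu)$. Hence $I\le a+\eta b\le S$. This proves (12).

Note that $W/(1+\zeta)\ge(1-2\eta)K\ge1$. So (12), with Lemmas 2(b) and 3, shows that $\mathcal M_{\rm LV}$ is never worse than $\mathcal M_{\rm U}$.

Next take the Bernoulli laws with mean pairs $(\frac32\theta,\frac32\theta)$, $(0.6,0.6)$ and, for $j\ge3$, $(0.2,0.6)$. This tuple lies in the interior of $T$. As $\nu$ approaches it, Lemma 3 shows that $I\to0$, while the exponent of not switching stays bounded below. For $\nu$ close enough, (12) gives $\Gamma(\mathcal M_{\rm LV},\nu)\ge(1-2\eta)KI_w(\nu)$. The second claim follows from Lemma 2(b).

The last claim uses the change of measure of [12, 20]. For a Bernoulli instance $\nu$, let $B$ be the infimum of $\sum_i\mathrm{KL}(\nu_i'\|\nu_i)$ over Bernoulli instances $\nu'$ with another best action. The divergence between the two laws of the transcript is at most $n\sum_i\mathrm{KL}(\nu_i'\|\nu_i)$. By data processing, a consistent mechanism has exponent at most $B$. On the other hand, each vector of empirical means on which $\mathcal M_{\rm U}$ can err is a limit of mean vectors of such instances $\nu'$. The Chernoff bound for $2K$ independent binomials, summed over polynomially many vectors, gives $\Gamma(\mathcal M_{\rm U},\nu)\ge B/K$. □

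## 5. LOWER BOUND FOR THE MATCHED SETTING

We now show that the exceptional case of Theorem 4 admits no improvement, however adaptive the mechanism is.

**THEOREM 9.** *Let $K=2$ and let $\phi$ be matched to the budget. If $\Gamma(\mathcal M,\nu)\ge\Gamma(\mathcal M_{\rm U},\nu)$ on every interior instance, then equality holds on every interior instance.*

PROOF. Rescale $r/c$ affinely to a function $u$ with minimum $0$ and maximum $1$. Actions are then ranked by $P[u]$. We may assume that $\mathcal M$ spends more than $n-1$ units, since it can ignore extra outcomes. Fix laws $P,Q$ of full support with $P[u]=Q[u]=m$.

*Two families of instances.* For $\gamma\ne0$, let $\nu^\gamma=(P^{\gamma u},Q^{-\gamma u})$. Its best action is 1 if $\gamma>0$ and 2 if $\gamma<0$. Put $a_\gamma=d(P\|\nu_1^\gamma)>0$ and $b_\gamma=d(Q\|\nu_2^\gamma)>0$. By (4),
$$d(P'\|\nu_1^\gamma)+d(Q'\|\nu_2^\gamma)\ge a_\gamma+b_\gamma+\gamma(Q'[u]-P'[u]).$$
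The last term is nonnegative on $\bar E(\nu^\gamma)$. So Lemma 2(a) gives
$$\Gamma(\mathcal M_{\rm U},\nu^\gamma)\ge\tfrac12(a_\gamma+b_\gamma).\tag{13}$$

Next let $C=(\ln2)/c_0$ and $t>2C$, and suppose $m=\frac12+\delta$ with $\delta>0$. Let $\xi_1$ be the measure $e^{-tc(1-u)}P$, completed to a law by an atom at a point where $u=1$. Let $\xi_2$ be $e^{-tcu}Q$, completed by an atom at a point where $u=0$. Then $\mathbb E_{\xi_1}e^{tc(1-u)}\le2$ and $\mathbb E_{\xi_2}e^{tcu}\le2$. Hence $\Lambda_{\xi_1}(t(1-u))\le C$ and $\Lambda_{\xi_2}(tu)\le C$, and Lemma 1(b) gives
$$d(P'\|\xi_1)+d(Q'\|\xi_2)\ge t(1-P'[u]+Q'[u])-2C.$$
Taking $(P',Q')=\xi$ shows that $\xi$ is an interior instance with best action 1. By Lemma 2(a) and the form of the densities,
$$\Gamma(\mathcal M_{\rm U},\xi)\ge\tfrac t2-C,\qquad d(P\|\xi_1)\le t(\tfrac12-\delta),\qquad d(Q\|\xi_2)\le t(\tfrac12+\delta).\tag{14}$$
The last two bounds also hold for $\nu_1^\gamma$ and $\nu_2^\gamma$, up to an error that vanishes as $\gamma\to0$. If $m=\frac12-\delta$, the same construction with $1-u$ in place of $u$ gives (14), now with best action 2.

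*Change of measure.* We run $\mathcal M$ in a *scenario*: outcomes follow $(P,Q)$ until a stopping time and follow $\nu^\gamma$ afterwards. Let $i_k$, $z_k$ and $R_k$ be the action, the outcome and its conditional law in round $k$. The *charge* to an instance $\pi$ is
$$\mathrm{ch}(\pi)=\frac1n\sum_kc(z_k)\,d(R_k\|\pi_{i_k}).$$
For each $\pi$ used below, $\ln(dR_k/d\pi_{i_k})(z_k)$ is almost surely bounded. The log-likelihood ratio minus $n\,\mathrm{ch}(\pi)$ is then a martingale with bounded increments and at most $n/c_0$ steps, so it is $o(n)$ in probability. For fixed $x$ and $\beta>0$, it follows that
$$\mathscr E_n(\mathcal M,\pi)\ge e^{-n(x+\beta)}\big(\mathbb P_{\rm scenario}\{\mathrm{ch}(\pi)\le x,\ J_n\ne i^*(\pi)\}-o(1)\big).\tag{15}$$
In particular, if $x<\Gamma(\mathcal M_{\rm U},\pi)$, the probability in (15) tends to zero.

*The split at a tie is even.* Suppose $m\ne\frac12$, and let $s_i$ be the fraction of $n$ spent on action $i$. We claim that under $(P,Q)$,
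$$\mathbb P\{s_i\ge\tfrac12+\varepsilon\}\to0\qquad(i=1,2;\ 0<\varepsilon<\tfrac12).\tag{16}$$
By symmetry, take $i=1$. Suppose the probability is at least $p>0$ along a subsequence.

By Lemma 1(d), $a_\gamma/b_\gamma$ stays bounded as $\gamma\to0$. Choose $\varepsilon'\in(0,\varepsilon)$ with $\varepsilon'a_\gamma<\varepsilon b_\gamma$ for all small $\gamma\ne0$. Next choose $t>2C$ with $2\delta\varepsilon't\ge C+2$. Finally choose a small $\gamma$ such that $i^*(\nu^\gamma)\ne i^*(\xi)$, and such that the divergence bounds in (14) hold for $\nu^\gamma$ with error at most 1.

Let the scenario change at the first time action 1 has consumed $(\frac12+\varepsilon')n$. With probability at least $p$, this time occurs while action 2 has consumed at most $(\frac12-\varepsilon)n$. On this event,
$$\mathrm{ch}(\nu^\gamma)\le(\tfrac12+\varepsilon')a_\gamma+(\tfrac12-\varepsilon)b_\gamma+O(1/n),$$
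which is below the bound (13) by a fixed margin. On the same event, the final shares satisfy $s_1-s_2\ge2\varepsilon'$, so
$$\mathrm{ch}(\xi)\le s_1t(\tfrac12-\delta)+s_2t(\tfrac12+\delta)+1\le\tfrac t2-C-1.$$
By (13), (14) and (15), apart from an event of vanishing probability, $J_n$ then equals both $i^*(\nu^\gamma)$ and $i^*(\xi)$. This contradiction proves (16).

*Conclusion.* Let $\nu$ be an interior instance. By Lemma 1(a) and (e), the map $x\mapsto\nu_i^{xu}[u]$ is continuous and strictly increasing, with range $(0,1)$. Let $(P,Q)$ consist of such tilts of $\nu_1$ and $\nu_2$ with a common value $m\ne\frac12$. Choose $\gamma=\pm1$ with $i^*(\nu^\gamma)\ne i^*(\nu)$.

Let the scenario change when the total consumption reaches $(1-\varepsilon)n$. By (16), up to terms that vanish in probability,
$$\mathrm{ch}(\nu^\gamma)\le\tfrac12(a_\gamma+b_\gamma)-\varepsilon\min\{a_\gamma,b_\gamma\},\qquad\mathrm{ch}(\nu)\le\tfrac12\big(d(P\|\nu_1)+d(Q\|\nu_2)\big)+O(\varepsilon).$$
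The first bound shows that $J_n=i^*(\nu^\gamma)$ with probability tending to one. Apply (15) to $\nu$ and let $\varepsilon\to0$ to obtain
$$\Gamma(\mathcal M,\nu)\le\tfrac12\big(d(P\|\nu_1)+d(Q\|\nu_2)\big).$$
By continuity, this also holds for $m=\frac12$. Now choose $x$ with $\nu_1^{-xu}[u]=\nu_2^{xu}[u]$, and take $(P,Q)=(\nu_1^{-xu},\nu_2^{xu})$. Then $\nu=(P^{xu},Q^{-xu})$, so the right side is at most $\Gamma(\mathcal M_{\rm U},\nu)$ by (13). □

### 5.1 Discussions

Every nonempty open set of instances contains interior instances. So Theorems 4 and 9 give the classification.

**COROLLARY 10.** *For two actions and a regular criterion, $\mathcal M_w$ is admissible if and only if $w=(\frac12,\frac12)$ and $\phi$ has the form (1).*

The two proofs describe the same obstacle. Near a tie, the player would like to move budget to the noisier action, as the Neyman allocation does. Her data may, however, be a rare fluctuation of a distant instance such as $\xi$, for which the other action is more informative. Under a matched criterion, this fluctuation is almost the most likely way to err on $\xi$, so she has no room to move. Under any other regular criterion, there are ties for which all such instances have substantially more likely ways to err. She can use that room without lowering any exponent.

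## 6. TWO SPECIAL BUDGETS

We now specialize to budgets in rounds and in money, with criteria that depend only on the expected reward $\lambda$ and the expected cost $\mu$.

**COROLLARY 11.** *Let $K=2$ and $Z=[0,1]\times[c_0,1]$ with $0<c_0<1$. Let $\phi=F(\lambda,\mu)$, where $F$ is $C^1$ and $\partial_\lambda F>0>\partial_\mu F$.*

*(Case 1) Under a budget in rounds, the even split is admissible if and only if $F$ is a strictly increasing function of $\lambda-\beta\mu$ for some constant $\beta$.*

*(Case 2) Under a budget in money, the even split is admissible if and only if $F$ is a strictly increasing function of $(\lambda-\beta)/\mu$ for some constant $\beta$.*

PROOF. Let $\bar z$ be the mean of $P$. Then $\dot\phi_P(z)=\nabla F(\bar z)\cdot(z-\bar z)$ and $\phi(P)=\phi(\delta_{\bar z})$, so $\phi$ is regular. In both cases $c$ is affine. Hence (1), applied to $P$ and $\delta_{\bar z}$, forces $\mathbb E_Pr=r(\bar z)$ for all $P$. Thus $r$ is affine, with a positive coefficient of the reward, which gives the two forms. Conversely, both forms are matched. Apply Corollary 10. □

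In particular, for the ratio $\lambda/\mu$, equal spending under a budget in money is admissible. Equal numbers of rounds under a budget in rounds are not, however narrow the range of costs is.

For Bernoulli instances, the improvement does not need the extreme volumes of Theorem 7.

**COROLLARY 12.** *Consider the ratio criterion on $[0,1]^2$ with $K=2$ and a budget in rounds. For any $0<p<q<1$, $\mathcal M_{\rm U}$ is improvable at the Bernoulli tie $\lambda_1=\mu_1=p$, $\lambda_2=\mu_2=q$.*

PROOF. Here $u=(X-Y)/p$ and $v=(X-Y)/q$, and
$$\mathbb E_Pe^{tu}=1+2\sum_{k\ge1}\frac{(1-p)\,t^{2k}}{p^{2k-1}(2k)!}.$$
This is even in $t$, and each coefficient strictly decreases in $p$. So the tie is lopsided.

Given $\sigma$, take a Bernoulli law $Q'$ with $\sigma(\lambda(Q')-\mu(Q'))>0$. Then $\sigma Q'[u]>\sigma Q'[v]$. A small perturbation $P'$ of $Q'$ with $\sigma\phi(P')<\sigma\phi(Q')$ violates (7). Lemma 6 gives the claim. □

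## 7. CONCLUSION AND FUTURE WORK

We classified the admissible static mechanisms for two actions over all regular criteria and all continuous positive consumption functions. Only the even split can be admissible, and it is so exactly when actions are ranked by expected reward per expected unit of budget. For the ratio criterion under a budget in rounds, the exponent of uniform exploration can be multiplied by almost $K$ on some instances at no loss on any other.

Three questions remain. First, regularity excludes nonsmooth criteria such as quantiles and conditional value-at-risk, and the classification requires a connected outcome space and consumption bounded away from zero. We do not know which of these conditions can be removed. Second, the largest available gain should be expressible in terms of how far a criterion is from the form (1). Third, our results concern exponents, and the budget at which the gains become visible is still to be determined.
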